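\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[margin=1.02in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{\Large\bf A Cholesky Extrapolated Newton Algorithm for Solving\\
Degenerate Conic Programs and Joint Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast convergence of Newton-type methods for non-polyhedral convex problems is usually derived from a regularity property of the solution, such as strict complementarity or calmness of the Karush-Kuhn-Tucker solution mapping. Calmness already fails for a time-varying graphical Lasso with two $2\times2$ matrices. We show that no such property is needed. We propose a Cholesky extrapolated Newton algorithm (CENA), a path-following method whose predictor is a geometric series in the ratio of two consecutive Cholesky factors of the Hessian. The CENA retains the standard polynomial iteration bound. On every semidefinite program, from a nearly central starting point, it also reaches accuracy $\varepsilon$ after $C\log\log(1/\varepsilon)$ Newton systems, where $C$ depends only on the size of the problem and not on its data. The convergence remains superlinear for every self-concordant barrier definable in an o-minimal structure, including the usual barriers of the exponential and power cones. As an application, we obtain a doubly logarithmic bound in both the accuracy and the range of the data for the group, fused and time-varying graphical Lasso models.
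\end{abstract}

\noindent{\small{\bf Keywords.} Joint graphical Lasso, semidefinite programming, superlinear convergence, strict complementarity, o-minimal structure

\smallskip\noindent{\bf AMS Subject Classification.} 90C22, 90C25, 90C51, 03C64.}

\section{Introduction}

Given sample covariance matrices $S^{(1)},\dots,S^{(K)}\in\mathbb{S}^p_+$, a joint graphical model estimates $K$ related precision matrices $\Theta=(\Theta^{(1)},\dots,\Theta^{(K)})$ by solving
\begin{equation}\label{model}
\min_\Theta\ \sum_{k=1}^K\Big(-\log\det\Theta^{(k)}+\langle S^{(k)},\Theta^{(k)}\rangle\Big)+\mathcal{Q}_1(\Theta)+\mathcal{Q}_2(\Theta).
\end{equation}
Here $\mathcal{Q}_1(\Theta)=\lambda_1\sum_k\sum_{i\ne j}|\Theta^{(k)}_{ij}|$ makes the graphs sparse, and $\mathcal{Q}_2$ makes them similar. Common choices of $\mathcal{Q}_2$ are the group and fused penalties \cite{DWW,Yang} and the five time-varying penalties of Hallac et al.\ \cite{Hallac}.

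For the group penalty, Zhang, Zhang, Sun and Toh \cite{ZZST} designed a proximal point dual Newton algorithm (PPDNA); see \cite{WLL} for a recent related method. They proved that the Karush-Kuhn-Tucker (KKT) solution mapping is locally Lipschitz continuous, and deduced asymptotic superlinear convergence from \cite{Rock}. Their method needs the proximal mapping of the whole sum $\mathcal{Q}_1+\mathcal{Q}_2$ and a generalized Jacobian of it. In \cite[Section 4.4]{ZZST} they also consider splitting the two terms, note that the dual subproblems may then be degenerate, and leave that case open. The difficulty is real. We show in section \ref{sec:joint} that the KKT solution mapping of a split model need not even be calm, so the weaker hypothesis used in \cite{CST,Luque} fails too. Moreover, the rate in \cite{ZZST} depends on a Lipschitz modulus that varies with the data, and it holds only after an unspecified number of iterations.

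Problem \eqref{model} is a special case of
\begin{equation}\label{prob}
f^*:=\inf\{f(x)\mid x\in\mathcal{D}\},\qquad \mathcal{D}:=\operatorname{dom}f\cap\operatorname{dom}F\subset\R^n,
\end{equation}
where $f$ is self-concordant and $F$ is a $\nu$-self-concordant barrier. This class also contains semidefinite programming (SDP) and determinant maximization \cite{VBW}. Following the minimizers $x(s)$ of $F+e^sf$ solves \eqref{prob} in $O(\sqrt\nu\log(\nu/\varepsilon))$ Newton steps \cite{NN}, but faster convergence meets the same obstacle as before. The superlinear convergence results for SDP in \cite{KSS,LSZ,PS} assume strict complementarity, and those for hyperbolicity cones in \cite{NT} assume a sharp solution. For monotone linear complementarity problems, strict complementarity cannot be dropped for the usual first order predictors \cite{MW}, but it can be dropped for modified ones \cite{Mizuno,SWM,Sturm}. In that setting the path is analytic in $\sqrt\mu$, where $\mu=e^{-s}$. For SDP the corresponding root of $\mu$ depends on the instance, and Basu and Mohammad-Nezhad \cite{BM} compute it symbolically. Extrapolation in such a root is the power series endgame of \cite{MSW}. That technique is asymptotic, and it gives no uniform bound for instances close to a degenerate one.

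Bounds that are uniform in the data are known in two other settings. For linear programs, layered and subspace least squares steps cross the long straight parts of the central path \cite{ADLNV,VY}. For general semialgebraic problems, Renegar \cite{Ren92} obtains a $\log\log(1/\varepsilon)$ dependence by elimination, at a cost exponential in the dimension.

Our aim is a Newton method that is polynomial in the worst case and converges superlinearly on every instance, uniformly in the data. Let $z,z'$ approximate $x(s),x(s+h)$, and let $R,R'$ be the upper triangular Cholesky factors of the corresponding Hessians. We predict
\begin{equation}\label{pred}
x(s+jh)\approx z+(I+T+\dots+T^{j-1})(z'-z),\qquad T:=(R')^{-1}R .
\end{equation}
The formula uses no higher derivatives, ranks or exponents. Our contributions are as follows.

\begin{enumerate}[leftmargin=4ex,itemsep=0pt]
\item We prove that the Cholesky factor defines a moving frame in which the central path has almost constant increments, except near a bounded number of values of $s$. The number of these values and the quality of the approximation do not depend on the data (Theorem \ref{th:slow}).

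\item We build the CENA on \eqref{pred}. For an SDP with $n$ variables and matrices of order $N$, it needs at most
\[
\min\big\{O(\sqrt N\log(N/\varepsilon)),\ \ N^{O(n)}\log\log(1/\varepsilon)\big\}
\]
Newton systems from a nearly central point. We assume no strict complementarity, nondegeneracy, uniqueness or error bound. Superlinear convergence holds for every barrier definable in an o-minimal structure (Theorem \ref{th:main} and Corollary \ref{cor:conic}). We are not aware of an earlier path-following method with either guarantee.

\item We solve \eqref{model}, for each penalty mentioned above and from an explicit starting point, with $C\log\log(\Lambda/\varepsilon)$ Newton systems. Here $\Lambda$ measures the range of the data, and $C$ depends only on $p$ and $K$ (Theorem \ref{th:joint}).
\end{enumerate}

Some of the ingredients have precedents. Formula \eqref{pred} is a matrix analogue of Aitken extrapolation, and freezing the coefficients of a moving frame is a standard device in geometric integration \cite{CG}. Central paths were studied through B\'ezout's theorem in \cite{DMS} and through o-minimality in \cite{GP}.

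Section \ref{sec:pre} collects the preliminaries. Section \ref{sec:frame} proves the slow variation of the frame. Section \ref{sec:alg} presents the CENA and its convergence rate, section \ref{sec:joint} treats joint graphical models, and section \ref{sec:end} concludes.

\medskip\noindent{\it Notation.}
\begin{itemize}[leftmargin=4ex,itemsep=0pt,topsep=2pt]
\item $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.
\item For $H\succ0$, ${\rm chol}(H)$ is the upper triangular matrix $R$ with positive diagonal and $R^TR=H$. The basis of $\R^n$ is arbitrary but fixed.
\item One \emph{Newton system} consists of a domain test, an evaluation of the gradient and Hessian at one point, and a Cholesky factorization. We work in exact real arithmetic.
\item Constants in $O(\cdot)$ are absolute, and $J:=16+\lceil\log_2n\rceil$.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

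\subsection{Self-concordant functions and regular paths}

A convex $C^3$ function $\Phi$ on an open convex set is \emph{self-concordant} if it tends to $+\infty$ at the boundary and $|D^3\Phi(x)[v,v,v]|\le2(D^2\Phi(x)[v,v])^{3/2}$. Sums of such functions, and multiples by factors at least one, are self-concordant. A self-concordant $F$ is a \emph{$\nu$-self-concordant barrier}, $\nu\ge1$, if $\langle\nabla F(x),v\rangle^2\le\nu D^2F(x)[v,v]$. It then satisfies \cite[Section 4.2]{Nes}
\begin{equation}\label{semibound}
\langle\nabla F(x),y-x\rangle\le\nu\qquad\forall\,x,y\in\operatorname{dom}F.
\end{equation}
If $\nabla^2\Phi\succ0$, we write $\|v\|_x$ for the norm induced by $\nabla^2\Phi(x)$ and $\|\cdot\|_x^*$ for its dual. The Newton decrement is $\delta(z):=\|\nabla\Phi(z)\|_z^*$. A Newton step maps $z$ to $z^+:=z-\nabla^2\Phi(z)^{-1}\nabla\Phi(z)$. The following estimates are standard; see \cite[Section 4.1]{Nes} and \cite[Section 2.2]{Ren01}.

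\begin{proposition}\label{prop:sc}
Let $\Phi$ be self-concordant with $\nabla^2\Phi\succ0$.
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item[(a)] If $r:=\|z-x\|_x<1$, then $z\in\operatorname{dom}\Phi$ and $(1-r)\|v\|_x\le\|v\|_z\le\|v\|_x/(1-r)$ for all $v$. If in addition $x$ minimizes $\Phi$, then $\delta(z)\le r/(1-r)^2$.
\item[(b)] If $\delta:=\delta(z)\le1/4$, then $\Phi$ has a minimizer $x$, and
\[
\|z-x\|_x\le\frac{\delta}{1-2\delta},\qquad \Phi(z)-\Phi(x)\le2\delta^2,\qquad \delta(z^+)\le2\delta^2 .
\]
\item[(c)] For all $x,z\in\operatorname{dom}\Phi$ and $r:=\|z-x\|_x$, we have $\Phi(z)\ge\Phi(x)+\langle\nabla\Phi(x),z-x\rangle+r-\log(1+r)$.
\end{itemize}
\end{proposition}

The next definition covers both central paths and the auxiliary paths used to find a starting point.

\begin{definition}
Let $f,F$ be convex $C^3$ functions on an open convex set $\mathcal{D}\subset\R^n$, and let $\varsigma\in\{1,-1\}$ and $\vartheta\ge1$. The family $\Phi_s:=F+e^{\varsigma s}f$, $s\ge0$, is a \emph{$\vartheta$-regular path} if each $\Phi_s$ is self-concordant on $\mathcal{D}$, has a positive definite Hessian, and has a minimizer $x(s)$ with
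\[
\|\nabla F(x(s))\|_{(s)}^*\le\vartheta .
\]
Here $\|\cdot\|_{(s)}$ is the norm induced by $H(s):=\nabla^2\Phi_s(x(s))$.
\end{definition}

For such a path we fix $h:=1/(50\vartheta)$. For an integer $t\ge0$, we write $x_t:=x(th)$ and let $\delta_t$ be the Newton decrement of $\Phi_{th}$. The classical short step takes the following form.

\begin{lemma}\label{lem:short}
For every $s\ge0$, we have $\|x(s+h)-x(s)\|_{(s+h)}\le0.022$, and the norms $\|\cdot\|_{(s)}$ and $\|\cdot\|_{(s+h)}$ agree within a factor $1.04$. If $\delta_t(z)\le2^{-8}$, then one Newton step for $\Phi_{(t+1)h}$ from $z$ gives $\delta_{t+1}(z^+)\le2^{-8}$.
\end{lemma}

\begin{proof}
Convexity of $f$ and $F$ gives $e^{-h}\nabla^2\Phi_s\preceq\nabla^2\Phi_{s+h}\preceq e^h\nabla^2\Phi_s$. Also $\nabla\Phi_{s+h}(x(s))=(1-e^{\varsigma h})\nabla F(x(s))$. So the decrement of $\Phi_{s+h}$ at $x(s)$ is at most $e^{h/2}(e^h-1)\vartheta\le0.0205$. The first two claims follow from Proposition \ref{prop:sc}, since $e^{h/2}/(1-0.022)\le1.04$.

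If $\delta_t(z)\le2^{-8}$, then $\|z-x_{t+1}\|_{((t+1)h)}\le1.04\cdot0.004+0.022\le0.027$. Hence $\delta_{t+1}(z)\le0.03$ and $\delta_{t+1}(z^+)\le0.0018$.
\end{proof}

\subsection{Rational paths and definable families}

We call a regular path \emph{rational of degree $d\ge1$} if $\nabla f=P_f/Q$ and $\nabla F=P_F/Q$, where $Q$ and the components of $P_f,P_F$ are polynomials of degree at most $d$, and $Q$ has no zero in $\mathcal{D}$. This case covers SDP and all the models in section \ref{sec:joint}.

For other barriers we use o-minimal structures on the real field \cite{vdD,DM}, always allowing real constants in definitions. A structure is \emph{polynomially bounded} if every definable function of one variable grows at most polynomially at infinity. The real field with the real power functions is o-minimal and polynomially bounded. With the exponential function it is o-minimal. A \emph{definable family} of regular paths is a family with common $n$, $\varsigma$ and $\vartheta$, indexed by a parameter $\theta$ in a definable set, for which $\mathcal{D}$, $\nabla f$ and $\nabla F$ are jointly definable in $(\theta,x)$. Derivatives, suprema, infima and unique solutions of definable equations are definable. We need two more facts.

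\begin{proposition}\label{prop:omin}
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item[(a)] {\rm\cite{vdD,DM}} For a definable family of functions on an interval there is an integer $M$ with the following property. For each member one can remove at most $M$ points so that it is $C^1$ and monotone on every remaining interval.
\item[(b)] {\rm\cite{Miller}} In a polynomially bounded structure, if $\Psi$ is definable and $\Psi(\varrho)\to0$ as $\varrho\to\infty$, then $|\Psi(\varrho)|\le\varrho^{-\gamma}$ for some $\gamma>0$ and all large $\varrho$.
\end{itemize}
\end{proposition}

\section{Slow variation of the Cholesky frame}\label{sec:frame}

In this section we establish the property that replaces regularity of the solution. For a regular path put $R(s):={\rm chol}(H(s))$, and define the \emph{Cholesky frame} and its increment by
\begin{equation}\label{frame}
g(s):=\begin{pmatrix}R(s)^{-1}&x(s)\\0&1\end{pmatrix},\qquad \omega(s):=g(s)^{-1}g(s+h).
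\end{equation}
Explicitly,
\[
\omega(s)=\begin{pmatrix}R(s)R(s+h)^{-1}&R(s)(x(s+h)-x(s))\\0&1\end{pmatrix}.
\]
We write $g_t:=g(th)$ and $\omega_t:=\omega(th)$. Although $H(s)$ may become arbitrarily ill conditioned, Lemma \ref{lem:short} gives
\begin{equation}\label{bounded}
\|\omega(s)\|\le1.1,\qquad\|\omega(s)^{-1}\|\le1.1 .
\end{equation}
For a rational path, each entry of $\omega$ is thus a bounded algebraic function of $e^s$. The next two lemmas bound its degree and show that such a function is almost constant on most scales.

\begin{lemma}\label{lem:degree}
For a rational path of degree $d$, every entry $y(s)$ of $\omega(s)$ satisfies $G(e^s,y(s))=0$ for some nonzero real polynomial $G$ of degree at most $D=O(n^2d)(d+1)^{2n}$.
\end{lemma}

\begin{proof}
Put $(\tau,x,x'):=(e^s,x(s),x(s+h))$. After clearing denominators, the optimality conditions for $x$ and $x'$ are $2n$ polynomial equations of degree at most $d+1$ in $2n+1$ variables. Along the path, their Jacobian with respect to $(x,x')$ is block diagonal, and its blocks are nonzero multiples of $H(s)$ and $H(s+h)$. So the points $(\tau,x,x')$ form a connected set of smooth points, of local dimension one, in the complex zero set. They therefore lie on one irreducible curve $\Gamma$. By B\'ezout's inequality \cite{Heintz}, $\deg\Gamma\le(d+1)^{2n}$.

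Write $R=\Delta^{1/2}U$, with $\Delta$ diagonal and $U$ unit upper triangular, and use primes for values at $s+h$. Up to sign, the entries of $\Delta$, $U$ and $U^{-1}$ are ratios of minors of $H$. The entries in the first $n$ rows of $\omega$ are
\[
(\Delta_{aa}/\Delta'_{bb})^{1/2}\,\big(U(U')^{-1}\big)_{ab}\qquad\text{and}\qquad\Delta_{aa}^{1/2}\,\big(U(x'-x)\big)_a .
\]
Hence $y^2$ is a rational function of $(\tau,x,x')$ of degree $O(n^2d)$ whose denominator does not vanish along the path. Since $\tau$ is not constant, the image of $\Gamma$ under $(\tau,y^2)$ is dense in a plane curve. Pulling back a generic line shows that this curve has degree $O(n^2d)\deg\Gamma$. The real or the imaginary part of its equation gives $G$.
\end{proof}

\begin{lemma}\label{lem:polygon}
Let $y:[0,\infty)\to[-2,2]$ be continuous, and suppose $G(e^s,y(s))=0$ for a nonzero polynomial $G$ of degree at most $D$. There is a set of at most $D$ real numbers such that, on any interval at distance at least $u>0$ from this set, the oscillation of $y$ is at most $32e^{-u/D}$.
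\end{lemma}

\begin{proof}
We use a Newton polygon. Write $G(\tau,y)=\sum_i\tau^iG_i(y)$ and $m_i:=\max_{[-2,2]}|G_i|$. Take as the exceptional set the corners of the piecewise linear function $\max_{i:\,m_i>0}(\log m_i+is)$, $s\in\R$. There are at most $D$ corners.

Let $\mathcal{I}$ be an interval as in the statement. One index $i_0$ attains the maximum throughout the $u$-neighborhood of $\mathcal{I}$. The slopes are distinct integers, so $m_ie^{is}\le e^{-u}m_{i_0}e^{i_0s}$ for $s\in\mathcal{I}$ and $i\ne i_0$. The equation $G=0$ then yields $|G_{i_0}|\le De^{-u}m_{i_0}$ on the interval $y(\mathcal{I})$.

Suppose that $y(\mathcal{I})$ has length $w>0$. Chebyshev's bound on the growth of a polynomial outside an interval gives $m_{i_0}\le(16/w)^D\sup_{y(\mathcal{I})}|G_{i_0}|$. Hence $w\le16D^{1/D}e^{-u/D}\le32e^{-u/D}$.
\end{proof}

Let $\alpha:[0,\infty)\to[0,\infty)$ be $1$-Lipschitz with $\alpha(0)=0$. We say that a regular path is \emph{$(M,\alpha)$-slow} if there is a set $Z\subset\R$ with $0\in Z$ and $|Z|\le M$ such that
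\begin{equation}\label{slow}
\max_{0\le i\le j}\|\omega_{t+i}-\omega_t\|\le2^{-4j}
\end{equation}
for all integers $t\ge0$ and $J\le j\le\alpha(\dist(t,Z))$. In the next theorem the set $Z$ depends on the instance, but $M$ and $\alpha$ do not.

\begin{theorem}\label{th:slow}
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item[(a)] A rational path is $(M,\alpha)$-slow with $M=1+(n+1)^2D$ and $\alpha(r)=hr/(7D)$, where $D$ is from Lemma \ref{lem:degree}.
\item[(b)] For a family definable in an o-minimal structure, there is $M$ such that every member is $(M,\alpha)$-slow with $\alpha(r)=\frac16\log_2\max\{r,1\}$.
\item[(c)] If the structure in (b) is polynomially bounded, one can take $\alpha(r)=cr$, where $c>0$ depends only on the family.
\end{itemize}
\end{theorem}

\begin{proof}
In each case we choose a set of exceptional values of $s$ that contains $0$, and obtain $Z$ by dividing it by $h$. Put $r:=\dist(t,Z)$. We will always have $\alpha(r)\le r/2$, so the interval $[th,(t+j)h]$ is at distance at least $hr/2$ from the exceptional values. The norm of a matrix of order $n+1$ is at most $n+1$ times its largest entry in absolute value, and $32(n+1)\le2^j$ for $j\ge J$.

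(a) Apply Lemma \ref{lem:polygon} to every entry of $\omega$. The left side of \eqref{slow} is at most
\[
32(n+1)e^{-hr/(2D)}\le2^je^{-7j/2}\le2^{-4j}.
\]

(b) Regard an entry of $\omega$ as a function $y_\theta(\tau)$ of $\tau=e^s$. It is definable in $(\theta,\tau)$. Indeed, $x(s)$ is the unique zero of a definable mapping, the Cholesky factor is semialgebraic, and the shift $s\mapsto s+h$ multiplies $\tau$ by a constant. Let $\varphi_\theta(\tau):=\tau y_\theta'(\tau)$, which is the derivative with respect to $s$. Apply Proposition \ref{prop:omin}(a) to $y_\theta$ and then to $|\varphi_\theta|$, for every entry. This gives a uniformly bounded number of exceptional values, between which $y_\theta$ is $C^1$ and $|\varphi_\theta|$ is monotone.

For $\varrho>1$ define
\[
\Psi(\varrho):=\sup\ \min_{[\tau,\varrho\tau]}|\varphi_\theta| .
\]
The supremum is over all entries, all $\theta$, and all intervals $[\tau,\varrho\tau]\subset(1,\infty)$ on which $y_\theta$ is $C^1$. The function $\Psi$ is definable. Since $|y_\theta|\le2$, the mean value theorem in the variable $s$ gives $\Psi(\varrho)\le4/\log\varrho$.

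Suppose that $s$ is at distance greater than $u$ from the exceptional values. By monotonicity, $|\varphi_\theta(e^s)|$ is the minimum of $|\varphi_\theta|$ on $[e^{s-u},e^s]$ or on $[e^s,e^{s+u}]$. Thus it is at most $\Psi(e^u)$. Taking $u=hr/3$ and integrating, we obtain
\begin{equation}\label{osc}
\max_{0\le i\le j}\|\omega_{t+i}-\omega_t\|\le(n+1)\,hj\,\Psi(e^{hr/3}).
\end{equation}
The right side is at most $12(n+1)j/r\le4^j/r$. This is at most $2^{-4j}$ when $2^{6j}\le r$.

(c) By Proposition \ref{prop:omin}(b), $\Psi(e^u)\le Ce^{-\gamma u}$ for $u\ge1$, where $C$ and $\gamma>0$ depend only on the family. If $c\le h/3$ and $J\le j\le cr$, the right side of \eqref{osc} is at most $C4^je^{-\gamma hj/(3c)}$. For sufficiently small $c$ this is at most $2^{-4j}$ for every $j\ge1$.
\end{proof}

\section{Cholesky extrapolated Newton algorithm}\label{sec:alg}

By \eqref{frame}, $g_{t+j}=g_t\omega_t\cdots\omega_{t+j-1}$. Theorem \ref{th:slow} suggests replacing this product by $g_t\omega_t^j$, whose last column is the predictor \eqref{pred}.

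For an illustration, minimize $x_2$ subject to $x_2\ge x_1^2$ and $x_1\ge0$, with $F=-\log(x_2-x_1^2)-\log x_1$. Strict complementarity fails for this problem. The matrix $T={\rm Diag}(e^{-h/2},e^{-h})$ satisfies $\Phi_{s+h}(Tx)=\Phi_s(x)+{\rm const}$. Hence $x(s+h)=Tx(s)$ and $R(s+h)^{-1}R(s)=T$. The predictor recovers the fractional exponent by itself, and it is exact for every $j$.

Algorithm \ref{alg} keeps two points $z\approx x_t$ and $z'\approx x_{t+1}$ and a trial length $j\in\{J,2J,4J,\dots\}$. It does not use $Z$, $M$ or $\alpha$.

\begin{algorithm}[ht]
\caption{(CENA) Cholesky Extrapolated Newton Algorithm.}\label{alg}
Input a $\vartheta$-regular path and a point $z$ with $\delta_0(z)\le1/4$. Apply Newton steps to $z$ until $\delta_0(z)\le2^{-J/2}$. Obtain $z'$ with $\delta_1(z')\le2^{-J/2}$ by Newton steps for $\Phi_h$ from $z$. Set $t=0$ and $j=J$, and repeat the following steps.
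\begin{description}[itemsep=2pt]
\item[\sf Step 1.] (Correction) Apply five Newton steps for $\Phi_{th}$ to $z$, and five for $\Phi_{(t+1)h}$ to $z'$.
\item[\sf Step 2.] (Extrapolation) Set $R={\rm chol}(\nabla^2\Phi_{th}(z))$, $R'={\rm chol}(\nabla^2\Phi_{(t+1)h}(z'))$ and $T=(R')^{-1}R$. Compute
\[
y_i=z+(I+T+\dots+T^{i-1})(z'-z),\qquad i=j,\ j+1 .
\]
\item[\sf Step 3.] (Update)
\begin{itemize}[itemsep=0pt]
\item[(i)] If $y_i\in\mathcal{D}$ and $\delta_{t+i}(y_i)\le2^{-j}$ for $i=j,j+1$, set $(z,z',t,j)\leftarrow(y_j,y_{j+1},t+j,2j)$.
\item[(ii)] Otherwise, if $j>J$, set $j\leftarrow j/2$.
\item[(iii)] Otherwise, take $J$ short steps from $z'$ as in Lemma \ref{lem:short}. Call the last two points $z,z'$ and set $t\leftarrow t+J$. Apply Newton steps until $\delta_t(z),\delta_{t+1}(z')\le2^{-J/2}$.
\end{itemize}
\end{description}
\end{algorithm}

By Proposition \ref{prop:sc}(b) and Lemma \ref{lem:short}, the algorithm is well defined, and every iteration starts with
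\begin{equation}\label{inv}
\delta_t(z)\le2^{-j/2},\qquad\delta_{t+1}(z')\le2^{-j/2}.
\end{equation}
An iteration uses at most $14$ Newton systems, and $O(J)$ more in case (iii). The initialization uses $O(J)$. The point $y_i$ is the $i$-th iterate of the affine mapping $x\mapsto z'+T(x-z)$ started at $z$. By repeated squaring, Step 2 therefore takes $O(\log j)$ products of triangular matrices.

\subsection{Accuracy of the extrapolation}

\begin{proposition}\label{prop:accept}
If \eqref{slow} holds for the current $t$ and $j$, then the iteration ends in case (i).
\end{proposition}

\begin{proof}
We first compare the computed frames with the exact ones. By \eqref{inv}, Proposition \ref{prop:sc}(b) and $j\ge16$, after Step 1 we have
\[
r:=\|z-x_t\|_{(th)}\le2\delta_t(z)\le(2\cdot2^{-j/2})^{32}\le2^{-14j}.
\]
The matrix $U:=R(th)R^{-1}$ is upper triangular with positive diagonal. By Proposition \ref{prop:sc}(a), its singular values lie in $[1-r,(1-r)^{-1}]$. Its diagonal entries are its eigenvalues, so they are at least $1-r$. Therefore
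\[
\|U-I\|_F^2=\|U\|_F^2-2\tr U+n\le n\big((1-r)^{-2}-1+2r\big)\le5nr\le2^{-13j}.
\]
Define
\[
\hat g:=\begin{pmatrix}R^{-1}&z\\0&1\end{pmatrix},\qquad
E:=g_t^{-1}\hat g=\begin{pmatrix}U&R(th)(z-x_t)\\0&1\end{pmatrix},
\]
and define $\hat g'$ and $E':=g_{t+1}^{-1}\hat g'$ in the same way from $R'$ and $z'$. The estimates above show that $E$ and $E'$ are within $2^{-5j}$ of $I$, and so $\|E^{-1}-I\|\le2^{-4j}$. By \eqref{bounded} and \eqref{slow}, the computed increment $\hat\omega:=\hat g^{-1}\hat g'=E^{-1}\omega_tE'$ satisfies
\[
\|\hat\omega-\omega_{t+i}\|\le4\cdot2^{-4j}\quad(0\le i\le j),\qquad\|\hat\omega\|\le1.2 .
\]

We now propagate this error. The matrix $\hat g'\hat g^{-1}$ represents the affine mapping $x\mapsto z'+T(x-z)$. So $(y_i,1)$ is the last column of $(\hat g'\hat g^{-1})^i\hat g=\hat g\hat\omega^i$. Let $i\le j+1$ and $\Pi:=\omega_t\cdots\omega_{t+i-1}$. Then
\[
g_{t+i}^{-1}\,\hat g\,\hat\omega^i-I=\Pi^{-1}(E\hat\omega^i-\Pi).
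\]
The last column of the left side has norm $\|y_i-x_{t+i}\|_{((t+i)h)}$. On the right side, replace the $i+1$ factors of $E\hat\omega^i$ one at a time by those of $I\cdot\Pi$. This gives
\[
\|y_i-x_{t+i}\|_{((t+i)h)}\le1.1^i\,(i+1)\,1.2^i\cdot4\cdot2^{-4j}\le8(j+2)2^{-3j}\le2^{-2j}.
\]
By Proposition \ref{prop:sc}(a), $y_i\in\mathcal{D}$ and $\delta_{t+i}(y_i)\le2^{-j}$.
\end{proof}

\subsection{Superlinear convergence of CENA}

We call an iteration a \emph{move} if it ends in case (i) or (iii). A move increases $t$ by the current value of $j$. Let $t_i$ be the value of $t$ after $i$ moves, and put $\mu_i:=e^{-ht_i}$. For $\ell\ge2$, let $\mathcal{N}(\ell)$ be the total number of Newton systems used until $th\ge\ell$.

\begin{theorem}\label{th:main}
Let Algorithm \ref{alg} be applied to a $\vartheta$-regular path.
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item[(a)] In all cases, $\mathcal{N}(\ell)=O(\vartheta\ell+\log n)$.
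\item[(b)] If the path is rational of degree $d$, then $\mathcal{N}(\ell)\le(d+1)^{O(n)}\,\vartheta\log\ell$.
\item[(c)] If the path belongs to a family definable in a polynomially bounded o-minimal structure, then $\mathcal{N}(\ell)\le C\log\ell$.
\item[(d)] If it belongs to a family definable in any o-minimal structure, then $\mathcal{N}(\ell)\le C\ell/\log\ell$.
\end{itemize}
The constant $C$ depends only on the family. In case (d), $\mu_{i+1}/\mu_i\to0$. In cases (b) and (c), $\mu_{i+1}\le\mu_i^{1+\gamma}$ for all large $i$, where $\gamma>0$ depends only on $(n,d,\vartheta)$ or on the family, respectively.
\end{theorem}

\begin{proof}
The trial length starts at $J$ and never falls below $J$. Hence case (ii) occurs at most as often as case (i). If $\mathcal{M}$ is the number of moves made until $th\ge\ell$, then $\mathcal{N}(\ell)=O(J\mathcal{M})$. Every move has length at least $J$, so $\mathcal{M}\le1+\ell/(hJ)$. This proves (a).

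Now suppose that the path is $(M,\alpha)$-slow, and define
\[
\beta(t):=\max\{J,\ \alpha(\dist(t,Z))\},\qquad t\in[0,\infty).
\]
This function is $1$-Lipschitz, and $\beta(0)=J$. We claim that every iteration starts with
\begin{equation}\label{keep}
j\ge\beta(t)/2 .
\end{equation}
This holds initially, and each case of Step 3 preserves it:
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item In case (i), $\beta(t+j)\le\beta(t)+j\le3j$, and the new trial length is $2j$.
\item In case (ii), Proposition \ref{prop:accept} implies $j>\alpha(\dist(t,Z))$. Also $j>J$, so $j/2>\beta(t)/2$.
\item In case (iii), Proposition \ref{prop:accept} implies $J>\alpha(\dist(t,Z))$. So $\beta(t)=J$ and $\beta(t+J)\le2J$.
\end{itemize}

By \eqref{keep}, a move from $t$ covers the interval $[t,t+\beta(t)/2]$. On that interval $\beta\le\frac32\beta(t)$, so the integral of $1/\beta$ over it is at least $1/3$. All moves but the last lie in $[0,\ell/h]$. There $\dist(\cdot,Z)$ is at most $\ell/h$, has slope $\pm1$ almost everywhere, and takes each value at most $2M$ times. Consequently
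\begin{equation}\label{count}
\mathcal{M}\le1+3\int_0^{\ell/h}\frac{dt}{\beta(t)}\le1+6M\int_0^{\ell/h}\frac{dr}{\max\{J,\alpha(r)\}} .
\end{equation}
For $\alpha(r)=cr$, the last integral is at most $c^{-1}(1+\log(1+c\ell/h))$. With Theorem \ref{th:slow}(c), this proves (c). With Theorem \ref{th:slow}(a), it gives $\mathcal{N}(\ell)=O(Jn^2D^2\vartheta\log\ell)$, and Lemma \ref{lem:degree} yields (b). For the function $\alpha$ in Theorem \ref{th:slow}(b), split the integral at $\sqrt{\ell/h}$. It is $O((\ell/h)/\log(\ell/h))$, which proves (d).

Finally, $t_i\to\infty$ and $Z$ is finite, so $\dist(t_i,Z)\ge t_i/2$ for large $i$. Then \eqref{keep} gives $t_{i+1}-t_i\ge\alpha(t_i/2)/2\to\infty$. If $\alpha(r)=cr$, it gives $t_{i+1}\ge(1+c/4)t_i$.
\end{proof}

\subsection{Consequences for conic programs}

\begin{corollary}\label{cor:conic}
In problem \eqref{prob}, assume that $f^*>-\infty$ and $\nabla^2(F+f)\succ0$. Suppose that we are given a point at which the Newton decrement of $F+f$ is at most $1/4$. Then $F+e^sf$ is a $\sqrt\nu$-regular path, and the iterates of Algorithm \ref{alg} satisfy
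\[
f(z)-f^*\le2\nu e^{-th}.
\]
Hence accuracy $\varepsilon\in(0,1/10]$ is reached within $\mathcal{N}(\log(2\nu/\varepsilon))$ Newton systems.
\end{corollary}

\begin{proof}
By Proposition \ref{prop:sc}(b), $\Phi_0$ has a unique minimizer, so its sublevel sets are compact. As $f$ is bounded below, $\Phi_s=\Phi_0+(e^s-1)f$ also has a minimizer. The inequality $\nabla^2\Phi_s\succeq\nabla^2F$ gives $\|\nabla F(x(s))\|_{(s)}^*\le\sqrt\nu$. Thus the path is regular.

Let $s=th$. Since $e^s\nabla f(x_t)=-\nabla F(x_t)$, convexity and \eqref{semibound} give $f(x_t)-f^*\le\nu e^{-s}$. Put $\delta:=\delta_t(z)\le2^{-8}$. By convexity of $F$ and Proposition \ref{prop:sc}(b),
\[
e^s(f(z)-f(x_t))\le\Phi_s(z)-\Phi_s(x_t)-\langle\nabla F(x_t),z-x_t\rangle\le2\delta^2+2\sqrt\nu\,\delta\le\nu.\qedhere
\]
\end{proof}

Consider an SDP with a linear or convex quadratic objective and the constraint $A(x):=A_0+\sum_{i=1}^nx_iA_i\succeq0$. Let $A_1,\dots,A_n$ be linearly independent matrices of order $N\ge2$. With $F=-\log\det A(x)$ and $Q=\det A(x)$, we have $\nu=N$ and $d\le N+1$. Parts (a) and (b) of Theorem \ref{th:main} give the bound announced in the introduction. The same parts cover second order cone and hyperbolic programs.

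Part (c) covers power cones with fixed real exponents. Part (d) covers exponential cones, and it bounds the number of Newton systems by $C\log(1/\varepsilon)/\log\log(1/\varepsilon)$. In each case the constant is independent of the coefficients of the objective and of the linear constraints.

\section{Application to joint graphical models}\label{sec:joint}

\subsection{Failure of calmness for the split model}

When $\mathcal{Q}_1$ and $\mathcal{Q}_2$ are split, each has its own multiplier. After eliminating the copies of $\Theta$, the KKT system for \eqref{model} with a linear perturbation $U$ reads
\begin{equation}\label{kkt}
S-\Theta^{-1}+X_1+X_2=U,\qquad X_1\in\partial\mathcal{Q}_1(\Theta),\qquad X_2\in\partial\mathcal{Q}_2(\Theta),
\end{equation}
where the inverse is taken class by class. We consider the column-wise $\ell_2$ penalty of \cite{Hallac}.

\begin{proposition}
Let $p=K=2$, $\lambda_1>0$ and $0<\lambda_2<1$. Take
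\[
\mathcal{Q}_2(\Theta)=\lambda_2\sum_{j=1}^2\|(\Theta^{(2)}-\Theta^{(1)})e_j\|,\qquad S=\big((1+\lambda_2)I,\ (1-\lambda_2)I\big).
\]
For $U=0$, system \eqref{kkt} has a unique solution. For every small $\eta>0$, it has a solution at distance of order $\eta$ from this one, for some $U$ of order $\eta^2$. In particular, the KKT solution mapping is not calm.
\end{proposition}

\begin{proof}
At $\Theta=(I,I)$, the set $\partial\mathcal{Q}_1$ consists of the pairs of symmetric matrices with zero diagonal and entries in $[-\lambda_1,\lambda_1]$. The set $\partial\mathcal{Q}_2$ consists of the pairs $(-V,V)$ with $V=\lambda_2(W+W^T)/2$, where both columns of $W$ have norm at most one.

The choice $W=I$, $X_1=0$ solves \eqref{kkt} with $U=0$. By strict convexity, $(I,I)$ is the only primal solution. The diagonal equations force $W_{11}=W_{22}=1$, and hence $W=I$ and $X_1=0$.

Now let $W$ have diagonal entries $\cos\eta$ and off-diagonal entries $\sin\eta$. Choose $X_1$ to cancel the off-diagonal entries of $X_2$. Then \eqref{kkt} holds at $\Theta=(I,I)$ with $U=\lambda_2(1-\cos\eta)(I,-I)$.
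\end{proof}

\subsection{A doubly logarithmic bound}

We consider all regularizers that can be written as
\begin{equation}\label{rep}
\mathcal{Q}_1(\Theta)+\mathcal{Q}_2(\Theta)=q(\Theta)+\min_{Y,u}\Big\{\sum_aw_au_a\ \Big|\ \|\mathcal{A}_l(\Theta,Y)\|\le u_{a(l)},\ l=1,\dots,m\Big\}.
\end{equation}
Here $q$ is a positive semidefinite quadratic form, each $\mathcal{A}_l$ is linear, each $w_a$ is $\lambda_1$ or $\lambda_2$, and every $u_a$ occurs in some constraint. Each term $|\Theta^{(k)}_{ij}|$ of $\mathcal{Q}_1$ has its own variable $u_a$, with weight $\lambda_1$. We also require that $Y\mapsto(\mathcal{A}_l(0,Y))_l$ be injective, and that $q$ and all $\mathcal{A}_l$ vanish at $\Theta=(I,\dots,I)$, $Y=0$.

The group and fused penalties are of this form. So are the five penalties $\lambda_2\sum_k\psi(\Theta^{(k)}-\Theta^{(k-1)})$ of \cite{Hallac}. The $\ell_1$ and $\ell_2$ cases are immediate, and the Laplacian penalty is the term $q$. For the $\ell_\infty$ penalty, the entries of a column share one variable $u_a$. For the perturbed node penalty $\psi(X)=\min\{\sum_j\|Ve_j\|\mid V+V^T=X\}$, write $V=X/2+Y$ with $Y$ antisymmetric.

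Let $n$ be the dimension of $x:=(\Theta,Y,u)$, and put $\bar\nu:=Kp+2m$.

\begin{theorem}\label{th:joint}
Suppose that \eqref{rep} holds, and that $\lambda_1$, $\lambda_2$ and all $S^{(k)}_{ii}$ lie in $[\Lambda^{-1},\Lambda]$, where $\Lambda\ge3$. The matrices $S^{(k)}$ may be singular. For $\varepsilon\in(0,1/10]$, two runs of Algorithm \ref{alg} compute an $\varepsilon$-optimal point $\Theta$ of \eqref{model} with at most
\[
\min\Big\{O\big(\bar\nu\log(\bar\nu\Lambda)+\sqrt m\log(m/\varepsilon)+\log n\big),\ \ \bar\nu^{\,O(n)}\log\log(\Lambda/\varepsilon)\Big\}
\]
Newton systems. If $\overline\Theta$ is the solution of \eqref{model}, then
\begin{equation}\label{relerr}
\sum_{k=1}^K\big\|(\overline\Theta^{(k)})^{-1/2}\,\Theta^{(k)}\,(\overline\Theta^{(k)})^{-1/2}-I\big\|_F^2\le9\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
Put $c:=(S,0,w)$, and define
\[
f(x):=\langle c,x\rangle+q(\Theta)-\sum_k\log\det\Theta^{(k)},\qquad
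F(x):=-\sum_l\log\big(u_{a(l)}^2-\|\mathcal{A}_l(\Theta,Y)\|^2\big).
\]
Their common domain is the open cone $\mathcal{D}$ given by $\Theta^{(k)}\succ0$ and $u_{a(l)}>\|\mathcal{A}_l(\Theta,Y)\|$. The infimum of $f$ on $\mathcal{D}$ is the optimal value of \eqref{model}, and $f(x)$ bounds the objective of \eqref{model} at $\Theta$ from above.

The function $F$ is a $2m$-self-concordant barrier. The function $B:=F-\sum_k\log\det\Theta^{(k)}$ is a self-concordant barrier with $B(\tau x)=B(x)-\bar\nu\log\tau$. Its Hessian is positive definite by the injectivity assumption. Let $x^0:=((I,\dots,I),0,\mathbf{1})$ and $c^0:=-\nabla B(x^0)$. Then
\[
\langle c^0,x\rangle=\sum_k\tr\Theta^{(k)}+2\sum_lu_{a(l)},
\]
which is positive on $\mathcal{D}$.

Since $S^{(k)}\succeq0$ and $|S^{(k)}_{ij}|\le\Lambda$, on $\mathcal{D}$ we have
\[
\langle S,\Theta\rangle\ge\Lambda^{-2}\langle S,\Theta\rangle\ge\Lambda^{-3}\sum_k\tr\Theta^{(k)}-\mathcal{Q}_1(\Theta).
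\]
So $\langle c,x\rangle\ge\Lambda^{-3}\sum_k\tr\Theta^{(k)}$, and $f$ is bounded below. Also $\langle c,x\rangle\ge\Lambda^{-1}\sum_au_a$. Averaging these two bounds gives
\begin{equation}\label{coer}
\langle c^0,x\rangle\le4m\Lambda^3\langle c,x\rangle\qquad\forall\,x\in\mathcal{D}.
\end{equation}

\emph{First run.} We follow the path
\[
\widetilde\Phi_s:=(F+f)+\rho(s)\langle c^0,\cdot\rangle,\qquad\rho(s):=4\Lambda\bar\nu e^{-s}.
\]
By \eqref{coer}, $\widetilde\Phi_s\ge B+\langle c^0,\cdot\rangle/(4m\Lambda^3)$. The right side has the unique minimizer $4m\Lambda^3x^0$, and so has compact sublevel sets. Thus $\widetilde\Phi_s$ has a minimizer $x$. Taking the inner product of $\nabla\widetilde\Phi_s(x)=0$ with $x$ gives
\[
\langle c,x\rangle+2q(\Theta)+\rho(s)\langle c^0,x\rangle=\bar\nu ,
\]
where all three terms are nonnegative. The open unit ball of $\|\cdot\|_{(s)}$ around $x$ lies in $\mathcal{D}$, on which $c^0$ is positive. Hence $\|c^0\|_{(s)}^*\le\langle c^0,x\rangle$, and
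\begin{equation}\label{speed}
\|\nabla(F+f)(x)\|_{(s)}^*=\rho(s)\|c^0\|_{(s)}^*\le\min\{\bar\nu,\ 4m\Lambda^3\bar\nu\rho(s)\}.
\end{equation}
The path is therefore $\bar\nu$-regular.

We start at $z=x^0/\rho(0)$. There $\nabla q=0$ and $\nabla B=-\rho(0)c^0$, so $\nabla\widetilde\Phi_0(z)=c$. The Hessian dominates $\rho(0)^2\nabla^2B(x^0)$, and $\nabla^2B(x^0)$ dominates the orthogonal projection onto the $(\Theta,u)$ coordinates. The vector $c$ has no $Y$ component, and its Euclidean norm is at most $\Lambda\bar\nu$. The initial decrement is thus at most $1/4$.

We stop once $\rho(s)\le1/(40m\Lambda^3\bar\nu)$, which corresponds to $\ell=O(\log(\bar\nu\Lambda))$. By \eqref{inv}, \eqref{speed} and Proposition \ref{prop:sc}, the decrement of $F+f$ at the last iterate is at most $2^{-8}+2/10<1/4$.

\emph{Second run.} Corollary \ref{cor:conic} now applies with $\nu=2m$. Both paths are rational of degree at most $\bar\nu+1$, with denominator $Q=e^{-B}$. Parts (a) and (b) of Theorem \ref{th:main} give the stated number of Newton systems.

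Finally, let $r^2$ be the left side of \eqref{relerr}. Apply Proposition \ref{prop:sc}(c) to the smooth part of \eqref{model} at $\overline\Theta$. Together with the optimality of $\overline\Theta$, it gives
\[
\varepsilon\ge r-\log(1+r)\ge\frac{r^2}{2(1+r)} .
\]
Hence $r\le3\sqrt\varepsilon$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

We have shown that superlinear convergence of a path-following Newton method requires no regularity of the solution. It suffices that the increments of the Cholesky frame be bounded and definable. For SDP and for the joint graphical models considered in \cite{ZZST}, this gives a doubly logarithmic number of Newton systems, however close the instance is to a degenerate one.

The result has limits. The constant in the doubly logarithmic bound is exponential in the dimension. For large problems at moderate accuracy, the operative guarantee is therefore the standard polynomial one. The CENA factorizes the Hessian, so it does not use the second order sparsity that makes a step of the PPDNA cheap. It treats the models that call for splitting by a different method, and it does not determine the behavior of the split PPDNA itself. We have not optimized the numerical constants or carried out experiments.

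\end{document}
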